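# The Capacity of Distributionally Robust Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Mixture-of-Experts (MoE) model gains capacity by storing different knowledge in different experts. Robustness to misrouting asks several sets of experts to give the same answer. We determine how much capacity survives, for every family of plausible routes. Let $T_l$ be the expected number of experts of layer $l$ that must be drawn at random before they contain a plausible route. For networks linear in their expert weights, with $p$ weights per expert, the number of labels that can be stored with vanishing worst-route loss lies between $p\sum_lT_l$ and $p\sum_l(2T_l-1)$. Both bounds are attained. For one layer of arbitrary finite-precision experts, the same law holds up to a factor $O(\log k)$, where $k$ is the number of active experts. The cost can be far below that of replication: with $1\ll k\ll E$, a layer of $E$ experts can be exactly correct on any prescribed $2^{o(k)}$ routes per token while keeping almost all of its capacity.

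## 1 Introduction

Sparse MoE layers are efficient memories. When routing is correct, the number of examples they can memorize follows their total parameter count, although each token visits only $k$ of the $E$ experts (Jelassi et al., 2025).

Routing is not always correct. Teng, Li and Wen (2026) argue that a model should remain competent on plausible non-optimal routes. They propose a distributionally robust objective, DRMoET, and test it by replacing each token's top-$k$ experts with its middle-$k$ experts. Excess loss falls by 4.3% and specialization is preserved, but the loss still rises from 3.18 to 7.07. This leaves a basic question open. Can the gap be closed without giving up the capacity that motivates sparsity?

The direct remedy is redundancy. Each token's information can be copied onto all of its plausible routes, or spread over them with an erasure code. With $t$ disjoint routes, either choice divides capacity by $t$. If any $k$ consecutive ranks may be selected, either choice leaves fewer than $2k$ experts' worth of memory.

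In this work, we show that the true limit is a different quantity, the *hitting time* of the family of plausible routes. It determines robust capacity within a factor of two for arbitrary overlapping routes, any number of experts and any depth. Reaching it requires weights that mix tokens with different expert rankings.

The law has several consequences. In the consecutive-rank example, capacity is $\Theta(E^{1-1/k})$ experts. When layers can be misrouted independently, coding across layers gains at most a factor of two. The law also extends to arbitrary ambiguity sets of routing distributions. All results concern what a model can represent when experts are large. We make no claim that gradient training finds these solutions.

## 2 Related work

We first review work on MoE memory and misrouting, and then the coding results and techniques on which we build.

**MoE capacity and misrouting.** Jelassi et al. (2025) prove memorization bounds under correct routing. Sun et al. (2026) study feature noise and observe that specialization can hurt when noise changes the route. Yoon et al. (2026) compare trained routes with counterfactual ones, and Haj Ahmed and Bandarkar (2026) find no evidence that later layers repair routing errors. Buljić (2026) studies scheduling for given sets of admissible routes and measures few such routes in a trained model. These works do not determine how much a model with a prescribed set of admissible routes can store.

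**Distributed storage.** Storing one file so that prescribed sets of servers can recover it is governed by a covering linear program (Naor and Roth, 1995; see also Bammert et al., 2026). Sahraei and Gastpar (2017) pose the multi-file problem on hypergraphs, and study graphs with several files and hypergraphs with one. Disjoint recovery sets are the subject of locally decodable codes and codes with availability. Our one-layer converse is the random-subset argument of Katz and Trevisan (2000). The product in the second row of Table 1 appears as a rate upper bound in Tamo and Barg (2014). To our knowledge, the matching constructions for arbitrary families and the multi-layer converse are new.

**Techniques.** Our first construction was suggested by amortized circuit arguments, in which the by-products of one computation serve another (Razborov, 1992; Potechin, 2017; Robere and Zuiddam, 2021). Its small parameters play the same role as in approximate bilinear algorithms (Bini, 1980). Our second construction draws on commutator cancellation (Ben-Or and Cleve, 1992) and on sums with a single unknown term, as in coded caching (Maddah-Ali and Niesen, 2014). Its analysis uses the Kahn–Kalai theorem of Park and Pham (2024). The multi-layer converse uses tensors in general position, in the style of Lovász (1977).

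## 3 Preliminaries

This section fixes the misrouting model and the notion of capacity.

### 3.1 MoE Architectures and Plausible Routes

The network has $L$ layers of $E$ experts, and expert $a$ of layer $l$ has weights $\theta_{l,a}\in\mathbb R^p$. In each layer, token $x\in[N]$ has a *ranking* $\pi_{x,l}$, a bijection from the ranks $[E]$ to the experts $[E]$.

A *route* is a nonempty set $B$ of ranks, and it activates the experts $\pi_{x,l}(B)$. Top-$k$ routing uses $B=[k]$. Misrouting in layer $l$ is described by an arbitrary nonempty family $\mathcal A_l$ of *plausible routes*.

On a path $\mathbf B=(B_1,\dots,B_L)$, the prediction is

$$
\hat y(x,\mathbf B)=\sum_{l=1}^L\ \sum_{a\in\pi_{x,l}(B_l)}\big\langle\varphi_{l,a}(x,\mathbf B),\,\theta_{l,a}\big\rangle. \tag{1}
$$

The features $\varphi$ are arbitrary and absorb the gate weights. Thus (1) is the general model that is linear in the active expert weights. Linearizing a deep MoE in those weights gives features of this kind, which depend on the whole path.

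### 3.2 Robust Capacity

The labels are $y\sim\mathcal N(0,I_N)$. Rankings and features are chosen before the labels are drawn. Training is any map $y\mapsto\theta$ with finite second moments. Define

$$
\ell(x,\mathbf B)=\mathbb E\big(\hat y(x,\mathbf B)-y_x\big)^2,
\qquad
\mathcal R=\frac1N\sum_{x}\ \max_{\mathbf B\in\mathcal A_1\times\cdots\times\mathcal A_L}\ell(x,\mathbf B).
$$

The *robust capacity* $\mathsf{Cap}(\mathcal A_1,\dots,\mathcal A_L)$ is the supremum of $r$ such that, for every $\varepsilon>0$, some model has $N/p\ge r$ and $\mathcal R\le\varepsilon$. It is measured in experts, and equals $LE$ without misrouting.

We also consider one layer in *finite precision*. Labels are bits, each expert stores $p$ bits, and the prediction is an arbitrary function of $x$, $B$ and the contents of the active experts. Let $\mathsf{Cap}_{\rm bit}(\mathcal A)$ be the supremum of $N/p$ over models that are correct for every labeling, token and plausible route.

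Finally, reveal the ranks in uniformly random order. Let $\tau$ be the number revealed when they first contain a member of $\mathcal A$. Define the *hitting time* and an auxiliary quantity by

$$
T(\mathcal A)=\mathbb E\,\tau,
\qquad
U(\mathcal A)=\min_{j\in[E]:\ \Pr(\tau\le j)>0}\ \frac{j}{\Pr(\tau\le j)}.
$$

## 4 Method

We give two constructions for a single layer. In both, a weight is a sum of labels of tokens with different rankings. An active expert contributes one such sum, and the other active experts cancel its unwanted terms.

### 4.1 Coding Across Tokens

**Swap-chain coding.** Say that a set $S$ of experts *covers* a ranking $\pi$ if $\pi(B)\subseteq S$ for some $B\in\mathcal A$. Put $J_c=\{c+1,\dots,E\}$.

Algorithm 1 indexes tokens by pairs $(\pi,c)$. It makes token $(\pi,c)$ recoverable from every $S$ for which $S\cup J_c$ covers $\pi$. This is more than robustness requires, and the surplus is what lets experts cancel one another's terms.

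> **Algorithm 1: Swap-Chain Coding**
>
> **Require:** a family $\mathcal A$ and scales $0<\epsilon_1\ll\dots\ll\epsilon_E\ll1$.
>
> 1. For each ranking $\pi$ and each $c\in[E]$: if $J_c$ covers $\pi$, set $y(\pi,c)=0$. Otherwise create a token with ranking $\pi$ and label $y(\pi,c)$.
> 2. For each expert $a$, define permutations of the experts by $g_{a,E}=\mathrm{id}$ and $g_{a,c-1}=(a\ c)\circ g_{a,c}$ for $a<c\le E$, where $(a\ c)$ is a transposition.
> 3. For each ranking $\sigma$, give expert $a$ the weight
> $$\theta_a(\sigma)=\sum_{c=a}^{E}\epsilon_a^{\,c}\;y(g_{a,c}\circ\sigma,\ c).$$

Each expert has $E!$ weights, and there are exactly $E!\,T(\mathcal A)$ tokens.

**Slot coding.** Algorithm 1 needs weights of very high precision. The second construction uses only addition and subtraction, so it also works modulo two.

It starts from an automaton that reads expert names and can reach the final state $\pi$ from within any plausible route of $\pi$. Labels are indexed by tuples of states. For each tuple, expert $a$ stores the sum of the labels obtained by advancing one coordinate by the letter $a$. Appendix A.4 gives the details.

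**Load balance.** Combining the $E!$ copies of either construction obtained by relabeling the experts preserves $N/p$ and makes all rankings equally frequent. Both therefore work with perfectly balanced routing.

### 4.2 Capacity Guarantees

**Theorem 4.1 (Capacity law).** *For all $E$, $L$ and $\mathcal A_1,\dots,\mathcal A_L$,*

$$
\sum_{l=1}^LT(\mathcal A_l)\ \le\ \mathsf{Cap}(\mathcal A_1,\dots,\mathcal A_L)\ \le\ \sum_{l=1}^LU(\mathcal A_l)\ \le\ \sum_{l=1}^L\big(2T(\mathcal A_l)-1\big).
$$

*For $L=1$, every model satisfies $\mathcal R\ge1-U(\mathcal A)\,p/N$.*

Both outer bounds are attained. If $\mathcal A$ consists of all $k$-sets, then $T=U=k$. If $\mathcal A=\{\{1\}\}$, then $T=(E+1)/2$ and the capacity is $E=2T-1$.

Along any sequence of families with $\tau/T\to1$ in probability, the one-layer capacity is $(1+o(1))T$. To see this, take $j=\min\{E,\lfloor(1+\delta)T\rfloor\}$ in the definition of $U$, for arbitrarily small $\delta>0$.

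**Theorem 4.2 (Finite precision).** *There is an absolute constant $c_0>0$ such that, if all routes in $\mathcal A$ have at most $k$ ranks,*

$$
\frac{c_0\,T(\mathcal A)}{\log_2(2k)}\ \le\ \mathsf{Cap}_{\rm bit}(\mathcal A)\ \le\ 2T(\mathcal A)-1.
$$

*If all routes have exactly $k$ ranks, then*

$$
\mathsf{Cap}_{\rm bit}(\mathcal A)\ \ge\ \frac{1}{4e}\,E\,|\mathcal A|^{-1/k}. \tag{2}
$$

*When $k\to\infty$ and $k/E\to0$, the factor $1/(4e)$ can be replaced by $1-o(1)$.*

In the last regime, any family of $2^{o(k)}$ routes has capacity $(1-o(1))E$, however its routes overlap.

## 5 Applications

We evaluate the law on concrete misrouting patterns, extend it to routing distributions, and then remove its ingredients one at a time. All numbers are computed from formulas.

### 5.1 Main Results

| Plausible routes | Hitting time $T$ | Separate storage, at most | $T$ / separate at $E=64$, $k=8$ |
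|---|---|---|---|
| Top-$k$ or a disjoint mid-$k$ | $(E+1)\frac{2k^2}{(k+1)(2k+1)}$ | $E/2$ | 54.4 / 32 |
| One of $t$ disjoint $k$-blocks | $(E+1)\prod_{j=1}^t\frac{jk}{jk+1}$ | $E/t$ | 46.8 / 8 $(t=8)$ |
| Any $k$ consecutive ranks | $\Theta(E^{1-1/k})$ | $E/\lfloor E/k\rfloor$ | $\ge34.8$ / 8 |
| Any $k$ of the top $m$ | $(E+1)\frac{k}{m+1}$ | $kE/m$ | 30.6 / 32 $(m=16)$ |
| One rank from each of $k$ disjoint $s$-sets | $(E+1)\big(1-\prod_{j=1}^k\frac{js}{js+1}\big)$ | $E/s$ | 18.2 / 8 $(s=8)$ |

**Table 1: One-layer capacity, in experts.** Capacity lies between $T$ and $2T-1$. Separate storage is defined in Section 5.3.

The first row is the probe of Teng et al. Passing it with vanishing loss costs only an $O(1/k)$ fraction of capacity.

Rows two and four show that single-expert statistics do not determine the cost. With $m=tk$ and a uniformly chosen route, both select each of $tk$ ranks with probability $1/t$. Their capacities are $\Theta(Et^{-1/k})$ and $\Theta(E/t)$, respectively.

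In the first four rows, finite precision loses only a constant factor. This follows from (2) for the first three and from Reed–Solomon codes for the fourth.

### 5.2 Routing Robustness Analysis

**General ambiguity sets.** For one layer, let $\mathcal P$ be any nonempty set of distributions on routes, such as a divergence ball around a noisy routing law. Define

$$
\mathcal R_{\mathcal P}=\frac1N\sum_x\sup_{\nu\in\mathcal P}\mathbb E_{B\sim\nu}\,\ell(x,B),
\qquad
T_\delta=\max\big\{T(\mathcal A):\nu(\mathcal A)\ge1-\delta\ \text{ for all }\nu\in\mathcal P\big\}.
$$

**Corollary 5.1.** *Let $0<\delta<1/4$. For every $\varepsilon>0$, some model has $N/p=T_\delta$ and $\mathcal R_{\mathcal P}\le\delta+\varepsilon$. Every model with $\mathcal R_{\mathcal P}\le\delta$ has $N/p\le16\,T_{4\delta}$.*

**Depth and pooling.** Consider $k$ top-1 layers, each of which may select any of its top $s$ experts. Taking $j=1$ gives $U\le E/s$, so at most a $1/s$ fraction of capacity survives at any depth. Replication is then optimal.

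Now pool the same experts into one top-$k$ layer, with $s$ candidates for each of the $k$ positions. Total and active weight counts are unchanged. By the last row of Table 1, the surviving fraction becomes $\Theta(\min\{1,\log(2k)/s\})$.

### 5.3 Ablations

**Without coding across rankings.** Call a one-layer model *separate* if each weight depends only on labels of tokens that share one ranking. This includes replication and erasure coding within each ranking.

**Proposition 5.2.** *Suppose some distribution on $\mathcal A$ selects every rank with probability at most $\kappa$. Then separate models have capacity at most $\kappa E$.*

**Without route-dependent features.** If the routes are pairwise disjoint, an expert and a token determine the route. The features then need no dependence on $B$, and an ordinary gated sum of expert outputs suffices. For overlapping routes the dependence matters.

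**Proposition 5.3.** *Restrict one-layer predictions to gated averages*

$$
\hat y(x,B)=\frac{\sum_{a\in\pi_x(B)}\omega_a(x)\,\langle\varphi_a(x),\theta_a\rangle}{\sum_{a\in\pi_x(B)}\omega_a(x)},
$$

*with gate scores $\omega_a(x)$ in a fixed interval $[1,\Gamma]$. Then the capacity for $k$ consecutive ranks is $O(k\log 2k)$.*

The unrestricted capacity is $\Theta(E^{1-1/k})$. Letting the readout see the selected route can therefore be worth a polynomial factor in $E$.

## 6 Discussion

**Robustness depends on sets of experts.** DRMoET takes individual experts as its robustness groups. Our results suggest also studying objectives defined on whole routes, because capacity depends on which experts are selected together. In both constructions, the answer is recovered only after the selected experts cancel one another's terms.

**Limitations.** The constructions need very large experts: $p=E!$ in Algorithm 1, and we prove no polynomial bound for slot coding. We count trained weights, and not the size of the fixed features or router. The factor-two law allows unbounded precision. In finite precision, we do not know whether the factor $\log k$ is necessary; the last row of Table 1 is a case in which our bounds differ. The multi-layer converse assumes linearity in the weights and that every combination of per-layer routes is plausible.

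## Conclusion

We characterized the memory that a sparse MoE retains when it must be correct on every plausible route. For models linear in their expert weights, it is the sum of the layers' hitting times, within a factor of two. For one layer of arbitrary finite-precision experts, the same quantity is correct up to $O(\log k)$. For many misrouting patterns, including the mid-$k$ probe, robustness requires far less capacity than replication uses.

## Appendix A: Analysis of Robust Capacity

The only substantial external result used is the Park–Pham theorem, which enters the first lower bound of Theorem 4.2.

### A.1 Problem formulation

Write $F_j=\Pr(\tau\le j)$. For any fixed ranking, this is the probability that a uniformly random set of $j$ experts covers it. Let $\ell_x$ be the maximum of $\ell(x,\mathbf B)$ over plausible paths, and let $e_x$ be the standard basis vectors of $\mathbb R^N$. Taking the trace of an orthogonal projection shows that every subspace $V\subseteq\mathbb R^N$ satisfies

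$$
\sum_x\operatorname{dist}(e_x,V)^2=N-\dim V. \tag{3}
$$

**Lemma A.1 (Reduction to subspaces).** *Let $V_{l,a}$ be the row space of the $p\times N$ matrix $\mathbb E[\theta_{l,a}y^\top]$, and let $\xi(x,\mathbf B)=\mathbb E[\hat y(x,\mathbf B)\,y]$. Then*

$$
\xi(x,\mathbf B)\in\sum_l\sum_{a\in\pi_{x,l}(B_l)}V_{l,a},
\qquad
\|\xi(x,\mathbf B)-e_x\|^2\le\ell(x,\mathbf B).
$$

*Proof.* The inclusion follows from (1). The coordinates of $\xi-e_x$ are the $L^2$ inner products of $\hat y-y_x$ with the orthonormal variables $y_1,\dots,y_N$. The bound is Bessel's inequality. ∎

**Lemma A.2 (Hitting times).** *Let $\mu(\lambda)$ be the probability that a random set, containing each rank independently with probability $\lambda$, contains a member of $\mathcal A$. Define $p_c$ by $\mu(p_c)=1/2$. Then*

$$
\text{(a) } U\le2T-1,\qquad
\text{(b) } T=(E+1)\int_0^1(1-\mu(\lambda))\,d\lambda,\qquad
\text{(c) } T\le2Ep_c.
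$$

*Proof.* (a) We have $1\le U\le E$ and $F_j\le j/U$ for $0\le j\le E$. With $n=\lfloor U\rfloor$,

$$
T=\sum_{j\ge0}(1-F_j)\ge\sum_{j=0}^n\Big(1-\frac jU\Big)
=\frac{U+1}{2}+\frac{(U-n)(1-U+n)}{2U}\ge\frac{U+1}2.
$$

(b) Give the ranks independent uniform arrival times in $[0,1]$. The integral is the expected time at which a route is first completed. That time is the $\tau$-th order statistic. The order statistics are independent of the arrival order, so its mean is $T/(E+1)$.

(c) Draw independent $p_c$-random sets $X_1,X_2,\dots$ and list each in random order. By symmetry, first appearances give a uniformly random ordering of the ranks. The first index $n$ for which $X_n$ contains a route is a stopping time of mean 2, and $\tau\le|X_1|+\dots+|X_n|$. Apply Wald's identity. ∎

### A.2 Decoding the swap chains

**Lemma A.3 (Swapping).** *Let $S\subseteq[a-1]$ and $a\le c'<c\le E$. If $S\cup\{a\}\cup J_c$ covers $g_{a,c}\circ\sigma$, then $S\cup J_{c'}$ covers $g_{a,c'}\circ\sigma$.*

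*Proof.* The transposition $(a\ c)$ fixes $S$ and $J_c$ pointwise, so it maps $S\cup\{a\}\cup J_c$ onto $S\cup J_{c-1}$. The latter set therefore covers $g_{a,c-1}\circ\sigma$. So does its superset $S\cup\{a\}\cup J_{c-1}$, and the argument repeats down to $c'$. ∎

**Lemma A.4 (Recovery).** *For each $a\in\{0,\dots,E\}$ and $\delta\in(0,1]$, there are $\epsilon_1,\dots,\epsilon_a>0$ with the following property. Whenever $S\subseteq[a]$ and $S\cup J_c$ covers $\pi$, some fixed linear combination of the weights of the experts in $S$ is within $\delta$ of $y(\pi,c)$ in $L^2$.*

*Proof.* We use induction on $a$. If $a=0$, then $J_c$ covers $\pi$ and $y(\pi,c)=0$.

For $a\ge1$, put $\epsilon_a=\epsilon=\delta/(2E)$. Choose $\epsilon_1,\dots,\epsilon_{a-1}$ by the induction hypothesis with accuracy $\delta'=\delta\epsilon^E/(2E)$. Let $S'=S\setminus\{a\}$.

If $a\notin S$ or $c<a$, then $S'\cup J_c=S\cup J_c$, and the hypothesis applies directly.

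Otherwise, set $\sigma=g_{a,c}^{-1}\circ\pi$ and $z_{c'}=y(g_{a,c'}\circ\sigma,c')$. By the definition of $\theta_a$,

$$
y(\pi,c)=\epsilon^{-c}\theta_a(\sigma)-\sum_{a\le c'<c}\epsilon^{c'-c}z_{c'}-\sum_{c<c'\le E}\epsilon^{c'-c}z_{c'}.
$$

By Lemma A.3 and the induction hypothesis, each $z_{c'}$ in the first sum can be approximated within $\delta'$ using the experts in $S'$. Substitute these approximations and discard the second sum. Every $z_{c'}$ has norm at most 1, so the error is at most $E\epsilon^{-E}\delta'+E\epsilon=\delta$. ∎

### A.3 The converse and the capacity law

For several layers, sampling experts in each layer is wasteful, because all layers must be covered at once. The next lemma avoids this loss by replacing the sample with a tensor product.

**Lemma A.5 (Additivity over layers).** *There is $c_1>0$, depending only on $E$ and $\mathcal A_1,\dots,\mathcal A_L$, such that every model satisfies*

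$$
\mathcal R\ge c_1\Big(1-\frac pN\sum_lU(\mathcal A_l)\Big).
$$

*Proof.* Let $j_l$ attain the minimum defining $U_l=U(\mathcal A_l)$. Let $n_l$ be the number of $j_l$-sets of ranks that contain a member of $\mathcal A_l$. Then

$$
U_l=\frac{j_l}{n_l}\binom E{j_l}=\frac E{n_l}\binom{E-1}{j_l-1}. \tag{4}
$$

Assign to each $j_l$-set $S$ of experts a vector $u_l(S)\in\mathbb R^{n_l}$, so that any $n_l$ of these vectors form a basis. Distinct Vandermonde vectors suffice. For $\mathbf S=(S_1,\dots,S_L)$, put $u(\mathbf S)=\bigotimes_lu_l(S_l)$. These vectors lie in $H=\bigotimes_l\mathbb R^{n_l}$, of dimension $D=\prod_ln_l$.

For a token $x$, let $\mathcal D_x$ consist of the $\mathbf S$ in which each $S_l$ covers $\pi_{x,l}$. This is a product of sets of sizes $n_1,\dots,n_L$. Hence $\{u(\mathbf S):\mathbf S\in\mathcal D_x\}$ is a basis of $H$.

For each $\mathbf S\in\mathcal D_x$, choose a plausible path $\mathbf B(x,\mathbf S)$ whose active experts in layer $l$ lie in $S_l$, for every $l$. Define a linear map $\Lambda$ on $\mathbb R^N\otimes H$ by its values on a basis:

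$$
\Lambda\big(e_x\otimes u(\mathbf S)\big)=\xi\big(x,\mathbf B(x,\mathbf S)\big)\otimes u(\mathbf S),
\qquad x\in[N],\ \mathbf S\in\mathcal D_x.
$$

By Lemma A.1, the range of $\Lambda$ lies in $\sum_{l,a}V_{l,a}\otimes H_{l,a}$, where $H_{l,a}=\operatorname{span}\{u(\mathbf S):a\in S_l\}$. We have

$$
\dim H_{l,a}\le\binom{E-1}{j_l-1}\frac D{n_l}.
$$

Thus (4) gives $\operatorname{rank}\Lambda\le pD\sum_lU_l$. On the kernel of $\Lambda$, the map $\Lambda-I$ equals $-I$. Therefore

$$
\|\Lambda-I\|_F^2\ge D\Big(N-p\sum_lU_l\Big).
$$

For an upper bound, let $G_x$ be the invertible matrix with columns $u(\mathbf S)$, $\mathbf S\in\mathcal D_x$. Let $\Delta_x$ be the restriction of $\Lambda-I$ to $e_x\otimes H\cong H$. Lemma A.1 gives $\|\Delta_xG_x\|_F^2\le\ell_x\|G_x\|_F^2$, and so

$$
\|\Delta_x\|_F^2\le\ell_x\,\|G_x\|_F^2\,\|G_x^{-1}\|_{\rm op}^2\le K_1\ell_x.
$$

Here $K_1$ is a maximum over the finitely many possible tuples of rankings, so it does not depend on $N$ or $p$. The spaces $e_x\otimes H$ are orthogonal, so summing over $x$ gives $\|\Lambda-I\|_F^2\le K_1N\mathcal R$. Take $c_1=D/K_1$. ∎

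*Proof of Theorem 4.1.* Algorithm 1 has $p=E!$. The set $J_c$ covers a uniformly random ranking with probability $F_{E-c}$, so

$$
N=E!\sum_{c=1}^E(1-F_{E-c})=E!\,T.
$$

Apply Lemma A.4 with $a=E$ and $S=\pi(B)$ for $B\in\mathcal A$. The coefficients of the resulting linear combinations define features with $\mathcal R\le\delta^2$.

For $L$ layers, store a separate set of tokens in each layer, and give those tokens zero features in all other layers. This proves the lower bound. The upper bounds follow from Lemmas A.5 and A.2(a).

For the last assertion, let $j$ attain $U$, and let $S$ be a uniformly random $j$-set of experts. Put $V_S=\sum_{a\in S}V_a$. The squared distance from $e_x$ to $V_S$ is at most $\ell_x$ if $S$ covers $\pi_x$, and at most 1 otherwise. Averaging (3) gives

$$
N-jp\le F_jN\mathcal R+(1-F_j)N,
$$

which rearranges to $\mathcal R\ge1-Up/N$. ∎

### A.4 Exact recovery in finite precision

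Write $(E)_j=E(E-1)\cdots(E-j+1)$ and $\psi(\gamma)=\gamma^\gamma/(1+\gamma)^{1+\gamma}$. The function $\psi$ is decreasing, tends to 1 at 0, and has $\psi(1)=1/4$. Also,

$$
(E)_j\ge(E!)^{j/E}\ge(E/e)^j. \tag{5}
$$

**Lemma A.6 (Slot coding).** *Let $\mathcal G$ be a family of nonempty sets of ranks such that every route in $\mathcal A$ contains a member of $\mathcal G$. For $r>0$, put*

$$
\gamma=\sum_{G\in\mathcal G}\frac{r^{|G|}}{(E)_{|G|}}.
$$

*Then $\mathsf{Cap}_{\rm bit}(\mathcal A)\ge r\,\psi(\gamma)$.*

*Proof.* By continuity, we may assume that $r$ is rational.

**The automaton.** A *word* is a sequence of distinct experts. Fix $G\in\mathcal G$, with ranks $b_1<\dots<b_j$. For each word $w$ of length $j$, exactly $(E-j)!$ rankings satisfy $(\pi(b_1),\dots,\pi(b_j))=w$. List them as $\pi_{G,d,w}$, for $d\in[(E-j)!]$.

There are three kinds of states:

- inner states $(G,d,w)$, with $G\in\mathcal G$, $d\in[(E-|G|)!]$ and $|w|<|G|$;
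- one final state for each ranking;
- one idle state.

Inner states with the empty word are called *seeds*. For an expert $a$ not in $w$, define

$$
(G,d,w)\cdot a=
\begin{cases}
(G,d,wa)&\text{if }|w|+1<|G|,\\
\pi_{G,d,wa}&\text{if }|w|+1=|G|.
\end{cases}
$$

No other transitions are defined. For every ranking $\pi$ and every $G\in\mathcal G$, some path from a seed to $\pi$ uses only letters in $\pi(G)$.

**Masses.** For a small rational $z>0$, give each final state mass $\zeta(\pi)=z$, and each inner state mass $\zeta(G,d,w)=zr^{|G|-|w|}$. Give the idle state the remaining mass, so that the total is 1.

Every transition divides the mass by $r$. The final states have total mass $\beta=zE!$. The seeds have total mass

$$
z\sum_G(E-|G|)!\,r^{|G|}=\gamma\beta.
$$

**Encoding.** For an $n$-tuple of states $\mathbf v$, put $\zeta(\mathbf v)=\prod_h\zeta(v_h)$. Choose a positive integer $M$ that makes all $M\zeta(\mathbf v)$ and $M\zeta(\mathbf v)/r$ integers. Attach to $\mathbf v$ a block $f(\mathbf v)$ of $M\zeta(\mathbf v)$ bits.

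If $\mathbf v$ contains a final state and no seed, these bits are the labels of new tokens. Their ranking is the first final state in $\mathbf v$. All other blocks are zero.

For every $\mathbf v$, expert $a$ stores

$$
\theta_a(\mathbf v)=\sum_{h:\ v_h\cdot a\text{ is defined}}f(v_1,\dots,v_{h-1},\,v_h\cdot a,\,v_{h+1},\dots,v_n)\pmod 2.
$$

All summands have length $M\zeta(\mathbf v)/r$. Summing over $\mathbf v$ gives

$$
p=\frac Mr,\qquad N=M\big[(1-\gamma\beta)^n-(1-\gamma\beta-\beta)^n\big].
$$

Let $\beta\to0$ and $n\beta\to\ln(1+1/\gamma)$. Then $N/p\to r\psi(\gamma)$.

**Decoding.** Fix a set $S$ of experts. Call a state *known* if the contents of $S$ determine $f(\mathbf v)$ for every tuple $\mathbf v$ containing that state. Seeds are known, because their blocks are zero.

Suppose that $v$ is known, $a\in S$, and $v\cdot a$ is defined. Take any tuple $\mathbf v$ with $v_h=v\cdot a$, and let $\mathbf v'$ be obtained by replacing that coordinate with $v$. In $\theta_a(\mathbf v')$, the summand for coordinate $h$ is $f(\mathbf v)$. Every other summand still has $v$ in coordinate $h$, so it is determined. Subtracting those summands recovers $f(\mathbf v)$. Hence $v\cdot a$ is known.

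If $S=\pi(B)$ with $B\in\mathcal A$, then $S\supseteq\pi(G)$ for some $G\in\mathcal G$. Following the corresponding path shows that the final state $\pi$ is known. Thus $S$ recovers every token with ranking $\pi$. ∎

The same proof works with labels and weights in any abelian group. Over $\mathbb R$, it gives a model of the form (1) with zero risk.

We now state the external result, with $p_c$ as in Lemma A.2.

**Theorem A.7 (Park and Pham, 2024, Theorem 1.1).** *There is an absolute constant $K$ with the following property. If $\mathcal A$ is a nonempty family of nonempty sets of size at most $k$, then there are $q>0$ and a family $\mathcal G$ such that every member of $\mathcal A$ contains a member of $\mathcal G$, and*

$$
\sum_{G\in\mathcal G}q^{|G|}\le\frac12,\qquad p_c\le Kq\log_2\max\{k,2\}.
$$

*Proof of Theorem 4.2.* A uniformly random $j$-set of experts covers $F_jN$ tokens on average. Some set of $j$ experts therefore determines at least $F_jN$ arbitrary bits, which forces $F_jN\le jp$. Hence $\mathsf{Cap}_{\rm bit}\le U\le2T-1$.

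For the first lower bound, take $q$ and $\mathcal G$ from Theorem A.7. The bound on the sum excludes the empty set from $\mathcal G$. With $r=qE/e$, inequality (5) gives $\gamma\le1/2$. Lemmas A.6 and A.2(c) then yield

$$
\mathsf{Cap}_{\rm bit}\ge\frac{qE}{4e}\ge\frac{T}{8eK\log_2(2k)}.
$$

If all routes have size $k$, take $\mathcal G=\mathcal A$. For every $\gamma>0$, Lemma A.6 gives

$$
\mathsf{Cap}_{\rm bit}\ge\psi(\gamma)\Big(\frac{\gamma\,(E)_k}{|\mathcal A|}\Big)^{1/k}.
$$

The choice $\gamma=1$, together with (5), proves (2). The choice $\gamma=1/k$, together with $(E)_k\ge(E-k)^k$, proves the last assertion. ∎

## Appendix B: Proofs for the Applications

*Proof of Corollary 5.1.* Apply Algorithm 1 to a family attaining $T_\delta$, and predict 0 on all other routes. Those routes have loss 1 and probability at most $\delta$. This proves the first claim.

Now suppose $\mathcal R_{\mathcal P}\le\delta$. By Markov's inequality, at least $N/2$ tokens have robust loss at most $2\delta$. For each such token, the family $\mathcal A_x=\{B:\ell(x,B)\le1/2\}$ has probability at least $1-4\delta$ under every $\nu\in\mathcal P$. Hence $T(\mathcal A_x)\le T_{4\delta}$.

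Put $j=\min\{E,\lfloor2T_{4\delta}\rfloor\}$. By Markov's inequality again, a uniformly random $j$-set $S$ contains $\pi_x(B)$ for some $B\in\mathcal A_x$ with probability at least $1/2$. In that event, $1-\operatorname{dist}(e_x,V_S)^2\ge1/2$. By (3),

$$
N/8\le\mathbb E\dim V_S\le jp\le2T_{4\delta}\,p. \qquad ∎
$$

*Proof of Proposition 5.2.* Let $N_\pi$ be the number of tokens with ranking $\pi$. Let $p_{\pi,b}$ be the number of weights that expert $\pi(b)$ devotes to them. Weights devoted to other rankings are independent of these labels, so their rows in Lemma A.1 vanish on these $N_\pi$ coordinates. Restricting to these coordinates and applying (3) gives, for every $B\in\mathcal A$,

$$
\sum_{x:\ \pi_x=\pi}\ell(x,B)\ge N_\pi-\sum_{b\in B}p_{\pi,b}.
$$

Average over the given distribution and sum over $\pi$. The result is $N\mathcal R\ge N-\kappa Ep$. ∎

*Derivation of Table 1.* Rows one and two follow from Lemma A.2(b) and

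$$
\int_0^1(1-\lambda^k)^t\,d\lambda=\prod_{j=1}^t\frac{jk}{jk+1}\le\int_0^\infty e^{-t\lambda^k}d\lambda\le t^{-1/k}.
$$

The family in row three contains $\lfloor E/k\rfloor\ge E/(2k)$ disjoint blocks, so $T\le2(E+1)E^{-1/k}$. The union bound $\mu(\lambda)\le(E-k+1)\lambda^k$ gives

$$
T\ge(E+1)\frac k{k+1}(E-k+1)^{-1/k}.
$$

In row four, a route is completed at the $k$-th of $m$ uniform arrival times, which has mean $k/(m+1)$.

In row five, $\mu(\lambda)=(1-(1-\lambda)^s)^k$, and the same integral applies. The product there equals $\exp(-\Theta(\log(2k)/s))$, so $T=\Theta(E\min\{1,\log(2k)/s\})$.

The separate-storage column follows from Proposition 5.2. Use the uniform distribution on $\lfloor E/k\rfloor$ disjoint blocks in row three, and the uniform distribution on $\mathcal A$ in the other rows. ∎

*Proof of Proposition 5.3.* The unnormalized error

$$
\sum_{a\in\pi_x(B)}\omega_a(x)\big(\langle\varphi_a(x),\theta_a\rangle-y_x\big)
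$$

is linear in the indicator vector $\mathbf 1_B$. For a $k$-set, the normalizer lies in $[k,k\Gamma]$. So if the indicator of a $k$-set $B'$ lies in the span of the plausible indicators, then $\ell(x,B')\le K_2\ell_x$, where $K_2$ depends only on $E$, $k$ and $\Gamma$.

The difference of two adjacent windows of $k$ ranks is $\mathbf 1_{\{b+k\}}-\mathbf 1_{\{b\}}$. The span therefore contains the indicator of every set with one rank in each residue class modulo $k$. Hence vanishing risk on consecutive ranks implies vanishing risk on a family as in the last row of Table 1, with $s=\lfloor E/k\rfloor$. Theorem 4.1 bounds the capacity by $O(E\log(2k)/s)=O(k\log2k)$. ∎
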